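# Optimal error estimates for nearest neighbors via distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the test error of the $k$-nearest neighbor classifier be estimated from its own $n$ training points? The best distribution-free guarantee we know of dates from 1979: leave-one-out has mean squared error $O(\sqrt k/n)$. This paper shows that, in fixed dimension $d$ and for $\ln^3n\le k\le c_dn$, the optimal mean squared error has order exactly $\sqrt{\ln(n/k)}/n$. Leave-one-out is therefore polynomially suboptimal when $k$ is a power of $n$, yet no estimate attains the $1/n$ rate of a fresh test set. The optimal estimate distills the classifier into a smoother predictor, measures that predictor's generalization gap, and adds it to the training error of the original classifier.

## 1 Overview and main results

An error estimate takes a classifier and the data that trained it, and predicts its error $L_n$ on unseen data. Nearest neighbors are the founding example for distribution-free guarantees on cross-validation. Rogers and Wagner (1978) proved that leave-one-out has mean squared error $O(k/n)$, and Devroye and Wagner (1979) improved this to $O(\sqrt k/n)$; see also Devroye, Györfi and Lugosi (1996, Chapter 24). Later bounds for leave-$p$-out also grow with $k$ (Celisse and Mary-Huard, 2018).

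This growth matters, because consistency requires $k\to\infty$ and good rates require $k$ to be a power of $n$. These works leave open whether some other estimate avoids it. To our knowledge, the optimal rate has remained unknown.

The approach here has a parallel in deep networks. Hsu, Ji, Telgarsky and Wang (2021) showed that a complicated predictor inherits the generalization bound of a simple *distillation*, at the price of a distance between the two. Here inheritance is two-sided and sharp: the nearest neighbor rule inherits the *value* of its distillation's generalization gap. There are three contributions.

- An estimate with mean squared error $O_d(\sqrt{\ln(n/k)}/n)$. The abstract inheritance bound is Lemma 1.1, the distillation distance is controlled in Lemma 1.2, and the concrete result is Theorem 1.3.
- A matching lower bound for all estimates, even those that know the input distribution (Theorem 1.4).
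- An example on which leave-one-out has mean squared error $\Omega(\sqrt k/n)$, so a better analysis of it could not have sufficed (Proposition 2.1).

### 1.1 An abstract bound via distillation

Let $S=((X_i,Y_i))_{i=1}^n$ be drawn iid from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. The only assumption is that the input marginal $\mu$ has a density, which rules out distance ties. Let $k=2h-1$ be odd, let $f$ be the majority vote of the $k$ nearest training points, and set $L_n:=\Pr[f(X)\ne Y\mid S]$.

The analysis uses a margin. For $z=(x,y)$, take the open ball centered at $x$ whose radius is the distance to the $h$-th nearest point of $S$ labeled $-y$. The radius is infinite if there is no such point. Let $M(z;S)$ count the points of $S$ labeled $y$ in this ball. Then $f$ errs on $z$ exactly when $M(z;S)<h$, so
$$L_n=\int u(M(z;S))\,dP(z),\qquad u(m):=\mathbf 1[m<h].$$

Let $M_i$ be the margin of example $i$ with respect to the other examples. Its training loss is $u(M_i+1)$ and its leave-one-out loss is $u(M_i)$. Thus leave-one-out estimates the generalization gap by averaging $\delta(M_i)$, where
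$$\delta(m):=u(m)-u(m+1)=\mathbf 1[m=h-1].$$
This spike is the source of the variance, since many examples can land on it together.

Given a *temperature* $1\le\gamma\le\sqrt h$, spread the spike out:
$$\delta_\gamma(m):=\frac{\sin(w/\gamma)}{\pi w}\,e^{-w^2/(2h)},\qquad w:=m-h+1,$$
with value $1/(\pi\gamma)$ at $w=0$. The *distillation* of $f$ is the soft predictor with loss $u_\gamma(m):=\sum_{j\ge m}\delta_\gamma(j)$. The proposed estimate is
$$\widehat L_\gamma:=\underbrace{\frac1n\sum_iu(M_i+1)}_{\text{training error of }f}+\underbrace{\frac1n\sum_i\big(u_\gamma(M_i)-u_\gamma(M_i+1)\big)}_{\text{leave-one-out gap of the distillation}}.\tag{1}$$
The price of the substitution is the *distillation distance*
$$\Phi_\gamma:=\sup_{t\ge0}\big|\mathbb E\,\delta_\gamma(N)-\mathbb E\,\delta(N)\big|,\qquad N\sim\mathrm{Poisson}(t).$$

The abstract bound concerns one class of points, with the balls held fixed. Let $\Pi$ be a Poisson process on $\mathbb R^d$ whose intensity $\lambda$ has a density and finite mass $|\lambda|$. For each $x$, let $B_x$ be an open ball centered at $x$, with a measurable and possibly infinite radius. Put $N_x:=|\Pi\cap B_x|$ and $N_x^-:=|(\Pi\setminus\{x\})\cap B_x|$. For measurable $A$, define the true and distilled gaps
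$$G:=\int_Au(N_x)\,d\lambda(x)-\sum_{x\in\Pi\cap A}u(N_x^-+1),\qquad G_\gamma:=\sum_{x\in\Pi\cap A}\delta_\gamma(N_x^-).$$

**Lemma 1.1.** *If $h$ exceeds an absolute constant and $1\le\gamma\le\sqrt h$, then*
$$\mathbb E(G-G_\gamma)^2\lesssim_d\frac{\sqrt h}{\gamma}\,|\lambda|+\Phi_\gamma^2\,|\lambda|^2.$$

The first term improves as the temperature rises. The next lemma shows that it can rise almost to $\sqrt h$ before the second term matters.

**Lemma 1.2.** *Under the same conditions, $\Phi_\gamma\lesssim h^{-1/2}e^{-h/(40\gamma^2)}+e^{-ch}$.*

### 1.2 A concrete bound for nearest neighbors

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $k$ be odd with $C\ln n\le k\le2^{-d-4}n$, and set $\gamma^2:=h/(20\ln(n/k))$. For every $P$ whose input marginal has a density,*
$$\mathbb E\big(\widehat L_\gamma-L_n\big)^2\lesssim_d\frac{\sqrt{\ln(n/k)}}{n}.$$

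No smoothness, margin or tail condition is needed, and the temperature depends only on $n$ and $k$. For $k<C\ln n$, the Devroye–Wagner bound is already $O(\sqrt{\ln n}/n)$. That rate is therefore available for every odd $k\le2^{-d-4}n$.

### 1.3 A matching lower bound

**Theorem 1.4.** *There is an absolute constant $c>0$ with the following property. For odd $k$ with $\ln^3n\le k\le cn$, there is a marginal $\mu$ with a density such that every estimate $\widehat L$ satisfies*
$$\sup_{P\text{ with marginal }\mu}\mathbb E\big(\widehat L-L_n\big)^2\ge c\,\frac{\sqrt{\ln(n/k)}}n.$$

Since $\mu$ is fixed, unlabeled data cannot help. The two theorems determine the minimax rate for $\ln^3n\le k\le c_dn$; the exact rate outside this range is not claimed. The constant in Theorem 1.3 is exponential in $d$, whereas the Devroye–Wagner bound is dimension-free.

### 1.4 Additional notation

The symbols $\lesssim$ and $\lesssim_d$ hide an absolute constant and a constant depending on $d$, respectively. The letter $c$ denotes small absolute constants that may change between lines. The forward difference is $\nabla g(j):=g(j+1)-g(j)$. A number $t$ is *central* if $h/2\le t\le2h$.

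## 2 Illustrative examples

**One shared neighborhood.** In Lemma 1.1, let every ball be $\mathbb R^d$, let $A=\mathbb R^d$ and $|\lambda|=h$, and write $N:=|\Pi|$. The true gap is $G=(h-N)\mathbf 1[N<h]$, whose second moment has order $h$. Leave-one-out estimates it by $h\mathbf 1[N=h]$, which has the right mean but a second moment of order $h^{3/2}$. So the true gap is well behaved, and the excess variance comes from the way it is estimated.

**Failure of leave-one-out.** The same effect occurs for every $k$.

**Proposition 2.1.** *For every odd $k<n$, there is a distribution on which leave-one-out has mean squared error $\gtrsim\sqrt k/n$.*

*Proof.* Let the labels be independent fair signs, so $L_n=1/2$. Let $F_i$ be the vote of the $k$ nearest neighbors of $X_i$ among the other points. The mean squared error is $\mathbb E(\sum_iY_iF_i)^2/(4n^2)$.

Fix the inputs and $i\ne j$. Write $F_i=\alpha+\beta Y_j$ and $F_j=\alpha'+\beta'Y_i$, where the coefficients do not involve $Y_i,Y_j$, and $\beta,\beta'\in\{0,1\}$. The $(i,j)$ cross term is $\mathbb E\beta\beta'\ge0$. Call $i,j$ *twins* if they are neighbors of each other and share their other $k-1$ neighbors. For twins, the cross term is the probability that $k-1$ fair signs tie, which is $\gtrsim k^{-1/2}$.

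For $d=1$, take $\mu$ uniform on the intervals $[4^l,4^l+1]$, $1\le l\le m:=\lceil4n/k\rceil$. All points of an interval rank that interval first, and rank the outside points identically. Hence $i,j$ are twins if they share an interval holding at most $k-1$ other points. By Markov's inequality, this has probability at least $3/(4m)\gtrsim k/n$, which gives the claim. For $d>1$, thicken the intervals slightly; the ranking of distances is unchanged with probability tending to one as the thickness tends to zero. ∎

## 3 Analysis overview and sketch of proofs

### 3.1 The abstract bound in Section 1.1

The main step is $\operatorname{Var}G\lesssim_d|\lambda|$, with no dependence on $h$. The variance is an integral over pairs of points. If one point lies in the other's ball, their contribution is a second difference, and summation by parts bounds it by $O(1/h)$. The remaining pairs can be strongly correlated only if their balls nearly coincide. The cone argument of Stone (1977), applied to the measure outside one ball, shows that such pairs are rare.

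The shape of $\delta_\gamma$ has precedents. Adding an estimated gap to the training error is classical (Efron, 1986), as is smoothing the error count (Glick, 1978). In the Gaussian sequence model, Gupta and Rusmevichientong (2021) smooth a Stein correction for discontinuous decisions, and Chen, Lei, Sudijono, Sun and Xie (2025) use a sinc kernel to make such a correction almost unbiased. The rate $\sqrt{\ln n}/n$ is also known from Gaussian mixture density estimation (Kim, 2014). The difficulty specific to this paper is that neighborhoods overlap, depend on the data, and come from an arbitrary distribution.

### 3.2 The concrete bound in Section 1.2

In a Poisson sample the two classes are independent. Conditioning on one class fixes the balls for the other, so Lemma 1.1 applies.

To return to exactly $n$ points, we evaluate a nonnegative error under a convenient measure and pay a bounded density ratio; a similar step appears in Hsu et al. (2021). The ratio between the binomial and Poisson laws is bounded once a constant fraction of the mass is ignored. A partition theorem of Yao and Yao (1985) splits the error into $2^{d+1}$ parts, each of which ignores such a fraction.

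### 3.3 The lower bound in Section 1.3

The inputs form separated clusters, each holding slightly more than $k$ points and having its own label bias. The expected error in a cluster contains the probability of a tied vote. Two priors on the bias are then separated along orthogonal polynomials of degree up to $\ell\asymp\ln(n/k)$. The data cannot distinguish them, yet their errors differ by order $\ell^{1/4}/\sqrt n$. This is the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2).

## A Poisson and geometric tools

Let $N\sim\mathrm{Poisson}(t)$ have mass function $p_t$ on $\mathbb Z$. Since $p_t(j)-p_t(j-1)=p_t(j)(1-j/t)$ and $p_t=p_{t/2}*p_{t/2}$,
$$\|p_t\|_\infty\le\|\nabla p_t\|_1\le t^{-1/2},\qquad\|\nabla p_t\|_\infty\le\|\nabla^2p_t\|_1\le2/t.\tag{2}$$

We use two standard facts (Last and Penrose, 2017). The Poincaré inequality states that $\operatorname{Var}g(N)\le t\,\mathbb E(\nabla g(N))^2$. The Mecke formula states that
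$$\mathbb E\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\int\mathbb Eg(x,\Pi)\,d\lambda(x).$$

Suppose $h\ge24$ and $t$ is not central. Apply a Chernoff bound at $3h/4$ if $t<h/2$, and at $3t/4$ if $t>2h$. Except with probability $e^{-c(h+t)}$, the numbers $N,N+1,N+2$ then lie on the same side of $h-1$ as $t$, at distance at least $(h+t)/12$. Consequently
$$\mathbb E\,\delta(N+j)+\mathbb E|\delta_\gamma(N+j)|\lesssim e^{-c(h+t)}\qquad(t\text{ not central},\ j=0,1).\tag{3}$$

Parseval's identity gives $\sum_m\delta_\gamma(m)^2\le1/(\pi\gamma)$. Using (2) for central $t$ and (3) otherwise, for large $h$ we obtain
$$\mathbb E\,\delta_\gamma(N+j)^2\lesssim\frac{e^{-2t/h}}{\gamma\sqrt h}\qquad(t\ge0,\ j=0,1).\tag{4}$$

**Lemma A.1** (after Stone, 1977). *For every finite measure $\nu$, point $v$, and nonincreasing $g\ge0$,*
$$\int\mathbf 1[v\in B_x]\,g(\nu(B_x))\,d\nu(x)\lesssim_d\int_0^\infty g(s)\,ds.$$

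*Proof.* By the layer-cake formula, it suffices to show that $E:=\{x:v\in B_x,\ \nu(B_x)\le s\}$ has measure $\lesssim_ds$. Cover $\mathbb R^d$ by $O_d(1)$ cones with apex $v$ and angular diameter below $60^\circ$.

If $x,x'\in E$ share a cone and $|x'-v|\le|x-v|$, then $|x-x'|\le|x-v|$, so $x'\in B_x$. For fixed $x$, these points $x'$ thus have measure at most $s$. Letting $|x-v|$ increase to its supremum shows that $E$ has measure at most $s$ in each cone. ∎

## B Proofs for Section 1.1

**Proof of Lemma 1.2.** For noncentral $t$, use (3). Now let $t$ be central, and let $\xi\sim\mathcal N(0,1/h)$. Since $e^{-w^2/(2h)}=\mathbb Ee^{i\xi w}$, and $\delta(m)$ is the average of $e^{isw}$ over any interval of length $2\pi$,
$$\delta(m)-\delta_\gamma(m)=\mathbb E_\xi\,\frac1{2\pi}\int_{1/\gamma<|s-\xi|<\pi}e^{isw}\,ds.$$
Also $|\mathbb Ee^{isN}|=e^{-t(1-\cos s)}$, and $e^{-t(1-\cos s)/2}$ integrates to $O(h^{-1/2})$ over a period.

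The event $|\xi|>1/(2\gamma)$ has probability at most $2e^{-h/(8\gamma^2)}$. Off this event, every $s$ in the domain satisfies
$$1-\cos s\ge1-\cos\frac1{2\gamma}\ge\frac1{10\gamma^2},$$
so $e^{-t(1-\cos s)/2}\le e^{-h/(40\gamma^2)}$. Both cases contribute $O(h^{-1/2}e^{-h/(40\gamma^2)})$. ∎

Lemma 1.1 needs two estimates for a pair of points $x,x'$. Write
$$t_x:=\lambda(B_x),\qquad t_0:=\lambda(B_x\cap B_{x'}),\qquad s_x:=t_x-t_0,\qquad s_{x'}:=t_{x'}-t_0.$$
Then $N_x=U+V$ and $N_{x'}=U+V'$, where $U,V,V'$ are independent Poisson variables with means $t_0,s_x,s_{x'}$. Let $F(i,j):=u(i)u(j)$. Let $D_1,D_2,D_0$ be the forward differences along $(1,0),(0,1),(1,1)$.

**Lemma B.1.** *Both $|\mathbb ED_0D_1F(N_x,N_{x'})|$ and $|\mathbb ED_0^2F(N_x,N_{x'})|$ are $O(1/h)$.*

*Proof.* There are three cases.

*Case 1: $\min(t_x,t_{x'})<h/2$.* For each count with mean below $h/2$, all its factors $u(\cdot)$ equal $1$ except with probability $e^{-ch}$. After this replacement, each expression is either zero or $\nabla^2u$ at a count with mean at least $h/2$. Summation by parts and (2) give $O(1/h)$.

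*Case 2: $t_x,t_{x'}\ge h/2$ and $t_0\le h/4$.* Now $V$ and $V'$ have means at least $h/4$. The operator $D_0$ is $D_2$ plus a shift of $D_1$. So each expression is a sum of at most four shifts of $D_1^2F$, $D_1D_2F$ and $D_2^2F$. Condition on $U$, sum by parts in $(V,V')$, and apply (2).

*Case 3: $t_0>h/4$.* Condition on $V,V'$, so that $D_0$ is a difference in $U$. The $D_0^2$ term is at most $\|\nabla^2p_{t_0}\|_1\le8/h$. The function $D_1F(U+V,U+V')=-\delta(U+V)u(U+V')$ is bounded by $1$ and is nonzero for at most one value of $U$. Hence the $D_0D_1$ term is at most $\|\nabla p_{t_0}\|_\infty\le8/h$. ∎

**Lemma B.2.** *With $\kappa:=t_0\,h^{-3/2}e^{-(t_x+t_{x'})/h}$,*
$$|\operatorname{Cov}(\delta(N_x),\delta(N_{x'}))|\lesssim\kappa\big((1+s_x)^{-1/2}+(1+s_{x'})^{-1/2}\big),$$
$$|\operatorname{Cov}(\delta_\gamma(N_x),\delta_\gamma(N_{x'}))|\lesssim\kappa/\gamma.$$

*Proof.* For $g\in\{\delta,\delta_\gamma\}$, put $\bar g(j):=\mathbb Eg(j+V)$. The two counts are independent given $U$. By Cauchy–Schwarz, symmetry and AM–GM, it suffices to prove
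$$\operatorname{Var}\bar\delta(U)\lesssim\frac{t_0e^{-2t_x/h}}{h^{3/2}\sqrt{1+s_x}},\qquad\operatorname{Var}\bar\delta_\gamma(U)\lesssim\frac{t_0e^{-2t_x/h}}{h^{3/2}\gamma}.$$

If $t_x$ is not central, then Poincaré, Jensen and (3) bound both variances by $O(t_0e^{-c(h+t_x)})$. This suffices for large $h$.

If $t_x$ is central and $t_0\le h/4$, then $h/4\le s_x\le2h$. By (2),
$$|\nabla\bar\delta|^2\lesssim h^{-2},\qquad|\nabla\bar\delta_\gamma|^2\le\|\delta_\gamma\|_2^2\,\|\nabla p_{s_x}\|_1\|\nabla p_{s_x}\|_\infty\lesssim\gamma^{-1}h^{-3/2}.$$
Poincaré finishes this case.

If $t_x$ is central and $t_0>h/4$, then $\operatorname{Var}\bar\delta(U)\le\|\bar\delta\|_\infty\,\mathbb E\delta(N_x)\lesssim(1+s_x)^{-1/2}h^{-1/2}$. The bound for $\bar\delta_\gamma$ follows from Jensen and (4). ∎

**Proof of Lemma 1.1.** The Mecke formula gives $\mathbb EG=\int_A\mathbb E\delta(N_x)\,d\lambda$ and $\mathbb EG_\gamma=\int_A\mathbb E\delta_\gamma(N_x)\,d\lambda$. These differ by at most $\Phi_\gamma|\lambda|$. It remains to show
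$$\operatorname{Var}G\lesssim_d|\lambda|,\qquad\operatorname{Var}G_\gamma\lesssim_d|\lambda|\sqrt h/\gamma.$$

Put $a:=\mathbf 1[x'\in B_x]$ and $b:=\mathbf 1[x\in B_{x'}]$. Expanding the squares and applying Mecke to each sum,
$$\mathbb EG^2\le|\lambda|+\iint_{A^2}\mathbb E\,\Gamma\,d\lambda\,d\lambda,\qquad\mathbb EG_\gamma^2\le|\lambda|+\iint_{A^2}\mathbb E\,\delta_\gamma(N_x+a)\delta_\gamma(N_{x'}+b)\,d\lambda\,d\lambda,$$
where
$$\Gamma:=F(N_x{+}1{+}a,\,N_{x'}{+}1{+}b)-F(N_x{+}1,\,N_{x'}{+}b)-F(N_x{+}a,\,N_{x'}{+}1)+F(N_x,N_{x'}).$$
To obtain the variances, subtract the squared means, written as double integrals. We bound the resulting integrands on two kinds of pairs.

*Pairs with $a+b\ge1$.* By symmetry, at the cost of a factor $2$, assume $a=1$. For fixed $x$, these $x'$ have mass at most $t_x$.

For $G$, the subtracted integrand is nonnegative and can be dropped. Moreover $\Gamma=D_0D_1F$ if $b=0$, and $\Gamma=D_0^2F$ if $b=1$. If $t_x\le2h$, Lemma B.1 bounds the integral over $x'$ by $O(1)$. If $t_x>2h$, then $\Gamma$ vanishes unless $N_x<h$, so the integral is $O(t_xe^{-ct_x})=O(1)$.

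For $G_\gamma$, apply Cauchy–Schwarz and (4) to both terms of the integrand. The integral over $x'$ is at most a constant times
$$\frac{t_xe^{-t_x/h}}{\gamma\sqrt h}\le\frac{\sqrt h}\gamma.$$

*Pairs with $a=b=0$.* Here $\Gamma=\delta(N_x)\delta(N_{x'})$, so the integrands are the covariances of Lemma B.2. By symmetry, it suffices to keep the $s_{x'}$ term of the first bound.

Fix $x$, and let $\nu$ be $\lambda$ restricted to the complement of $B_x$. Then $x'$ ranges over that complement, and $s_{x'}=\nu(B_{x'})\le t_{x'}$. Since $t_0=\int_{B_x}\mathbf 1[v\in B_{x'}]\,d\lambda(v)$, Lemma A.1 gives
$$\int t_0\,g(s_{x'})\,d\nu(x')\lesssim_dt_x\int_0^\infty g(s)\,ds$$
for nonincreasing $g\ge0$.

For $G$, take $g(s)=e^{-s/h}(1+s)^{-1/2}$. The integral over $x'$ is then $\lesssim_dt_xe^{-t_x/h}/h\le1$. For $G_\gamma$, take $g(s)=e^{-s/h}$, which gives $\lesssim_d\sqrt h/\gamma$.

Integrating these bounds over $x$ completes the proof. ∎

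## C Proofs for Section 1.2

We use the following form of the Yao–Yao theorem (Yao and Yao, 1985; Lehec, 2009). *If a probability measure on $\mathbb R^D$ vanishes on every hyperplane, there are $2^D$ disjoint open convex regions, each of mass $2^{-D}$, such that every hyperplane misses at least one.*

**Proof of Theorem 1.3.** For $C$ large, we have $1\le\gamma\le\sqrt h$, and Lemma 1.2 gives $\Phi_\gamma\lesssim n^{-1/2}$. For a finite labeled set $T$ and a measurable set $A$, define
$$\mathcal E_A(T):=\sum_{z=(x,y)\in T,\ x\in A}\Big[u\big(M(z;T\setminus z)+1\big)+\delta_\gamma\big(M(z;T\setminus z)\big)\Big]-n\int_{x\in A}u(M(z;T))\,dP(z).$$
Then $n(\widehat L_\gamma-L_n)=\mathcal E_{\mathbb R^d}(S)$.

*Step 1: partition.* Lift $\mu$ to $\mathbb R^{d+1}$ by $x\mapsto(x,|x|^2)$. The lifted measure vanishes on hyperplanes, and open balls are preimages of open halfspaces. Let $J:=2^{d+1}$, and let $R_1,\dots,R_J$ be the preimages of the Yao–Yao regions. Every open ball either contains or avoids some $R_j$. A ball of mass below $1/J$ must therefore avoid one.

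Let $O_x$ be the smallest open ball centered at $x$ with mass $4k/n<1/J$. Let $A_j$ be the set of $x$ for which $j$ is the first index with $O_x\cap R_j=\emptyset$. These sets partition $\mathbb R^d$, and $A_j\cap R_j=\emptyset$. It suffices to prove $\mathbb E\,\mathcal E_{A_j}(S)^2\lesssim_dn\sqrt h/\gamma$ for each $j$.

*Step 2: discard $R_j$.* Let $z=(x,y)$ with $x\in A_j$, and suppose $T$ has at least $2k$ points in $O_x$. If at least $h$ of them are labeled $-y$, deleting the points in $R_j$ leaves $M(z;T)$ unchanged. Otherwise the margin is at least $2k-h+1\ge2h$ both before and after deletion. The $u$ terms then vanish, and $|\delta_\gamma|\le e^{-h/2}$.

Among $n-1$ or $n$ iid points, fewer than $2k$ fall in $O_x$ with probability at most $e^{-ck}$. Let $S_j$ be $S$ with the points in $R_j$ deleted. All summands are bounded, so Cauchy–Schwarz gives
$$\mathbb E\big(\mathcal E_{A_j}(S)-\mathcal E_{A_j}(S_j)\big)^2\lesssim n^2e^{-ck}\le1.$$

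*Step 3: change of measure.* Let $\Sigma$ be a Poisson process with intensity $nP$ restricted to $x\notin R_j$. Given their sizes, $S_j$ and $\Sigma$ have the same law. With $q:=1-1/J$, the density ratio at size $r$ is
$$\frac{\Pr[\mathrm{Bin}(n,q)=r]}{p_{nq}(r)}=\frac{p_{n/J}(n-r)}{p_n(n)}\lesssim\sqrt J,$$
by (2) and Stirling's formula. Hence $\mathbb E\,\mathcal E_{A_j}(S_j)^2\lesssim_d\mathbb E\,\mathcal E_{A_j}(\Sigma)^2$.

*Step 4: condition on one class.* Split $\mathcal E_{A_j}(\Sigma)$ according to the label $y$. For the part with label $y$, condition on the points labeled $-y$. This fixes the balls defining the margins, while the points labeled $y$ remain a Poisson process of mass at most $n$.

Since $A_j\cap R_j=\emptyset$, this part is exactly $G_\gamma-G$ from Lemma 1.1. Its second moment is
$$\lesssim_dn\sqrt h/\gamma+n^2\Phi_\gamma^2\lesssim n\sqrt{\ln(n/k)}.$$
Summing over the two labels and the $J$ parts, and dividing by $n^2$, proves the theorem. ∎

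## D Proof of the lower bound, Theorem 1.4

Let $\ell$ be the largest odd integer not exceeding $\frac16\ln(n/k)$. Taking the constant $c$ of the theorem small makes $\ell$ larger than any required absolute constant. Also $\ell\le k/2$. Put $r_*:=\lfloor k(1+3/\ell)\rfloor\ge k+1$.

Let $\pi$ have density proportional to $(1-\theta^2)^{k-1}$ on $[-1,1]$. Given $\theta\sim\pi$, let $Y_1,Y_2,\dots$ be iid signs with mean $\theta$, and put $T_r:=Y_1+\dots+Y_r$. Below, $\|\cdot\|$ is the $L^2$ norm in this model.

Let $e_l$ and $q_{l,r}$ be the orthonormal polynomials of $\theta$ and $T_r$. Two classical facts are needed. The first is the beta-binomial singular value decomposition (Diaconis, Khare and Saloff-Coste, 2008): for $l\le r$,
$$\mathbb E[e_l(\theta)\mid T_r]=\sigma_{l,r}\,q_{l,r}(T_r),\qquad\sigma_{l,r}^2=\prod_{i=0}^{l-1}\frac{r-i}{r+2k+i}.\tag{5}$$
The second is the Gegenbauer recurrence $\theta e_l=b_{l+1}e_{l+1}+b_le_{l-1}$, where
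$$b_l^2=\frac{l(l+2k-2)}{(2l+2k-1)(2l+2k-3)}\le\frac l{2k}.$$
It implies that every polynomial $\varphi$ satisfies
$$\|\theta\varphi\|^2\le\frac{2(1+\deg\varphi)}k\,\|\varphi\|^2.\tag{6}$$

Let $\psi(\theta):=\theta\,\mathbb E[\operatorname{sign}T_k\mid\theta]$ be the correlation between a $k$-vote and a fresh label.

**Lemma D.1.** *There is a polynomial $\varphi$ of degree at most $\ell$ with*
$$\mathbb E\varphi=0,\qquad\|\varphi\|^2\le7^\ell,\qquad\big\|\mathbb E[\varphi\mid T_{r_*}]\big\|^2\le e^6,\qquad\alpha:=\mathbb E[\varphi\psi]\gtrsim\frac{\ell^{1/4}}{\sqrt k}.$$

*Proof.* Write $T:=T_{k+1}$, which is even. We have $\psi(\theta)=\mathbb E[Y_{k+1}\operatorname{sign}T_k\mid\theta]$. Conditioning on $T$ gives
$$\psi(\theta)=\mathbb E[w(T)\mid\theta],\qquad w(v):=\frac{|v|}{k+1}-\mathbf 1[v=0].$$

We record three properties of $T$, using $\mathbb E\theta^2=1/(2k+1)$.

- With probability at least $1/2$ we have $|\theta|\le k^{-1/2}$, so $\Pr[T=0]\gtrsim k^{-1/2}$.
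- With probability at least $1-2/k$ we have $|\theta|\le1/2$, so $\max_v\Pr[T=v]\lesssim k^{-1/2}$.
- By (6), $\mathbb E\theta^{2\ell}\le(2\ell/k)^\ell$. Together with Hoeffding's inequality, this gives $\mathbb E(2T/B)^{2\ell}\le4^{-\ell}$, where $B$ is a large absolute multiple of $\sqrt{k\ell}$.

Consider the polynomial of degree $\ell-1$ given on $[-B,B]$ by
$$Q(v):=\frac{\sin(\ell\arcsin(v/B))}{\ell v/B}.$$
It satisfies $Q(0)=1$ and $|Q(v)|\le\min\{1,B/(\ell|v|)\}$ there. Its numerator is a Chebyshev polynomial up to sign, so $|Q(v)|\le(2|v|/B)^\ell$ elsewhere. Therefore
$$\|Q(T)\|^2\lesssim k^{-1/2}(1+B/\ell)+4^{-\ell}\lesssim\ell^{-1/2}.$$

The projection of $\mathbf 1[T=0]$ onto polynomials of degree at most $\ell$ thus has norm at least $\Pr[T=0]/\|Q(T)\|\gtrsim\ell^{1/4}k^{-1/2}$. Meanwhile $\|T\|/(k+1)$ and $|\mathbb Ew(T)|$ are $O(k^{-1/2})$. With $w_l:=\mathbb E[w(T)q_{l,k+1}(T)]$, for large $\ell$ we get
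$$\alpha:=\Big(\sum_{l=1}^\ell w_l^2\Big)^{1/2}\gtrsim\ell^{1/4}k^{-1/2}.$$

Set $\varphi:=\sum_{l=1}^\ell w_le_l/(\alpha\sigma_{l,k+1})$. Then $\mathbb E\varphi=0$, and (5) gives $\mathbb E[\varphi\psi]=\alpha$. For $l\le\ell\le k/2$, (5) also gives
$$\sigma_{l,k+1}^{-2}\le7^\ell,\qquad\frac{\sigma_{l,r_*}^2}{\sigma_{l,k+1}^2}\le\prod_{i<l}\frac{r_*-i}{k+1-i}\le(1+6/\ell)^\ell\le e^6.$$
These yield the two norm bounds. ∎

**Proof of Theorem 1.4.**

*The marginal.* Let $m:=\lfloor n/(k(1+1/\ell))\rfloor$. Then $m\ge n/(4k)\ge\ell7^\ell$, and
$$k(1+1/\ell)\le n/m\le k(1+2/\ell).$$
Let $\mu$ be uniform on $m$ unit balls separated by gaps larger than $2$. By a Chernoff bound, the sample count of a given ball lies outside $[k,r_*]$ with probability at most $2e^{-k/(9\ell^2)}\le2n^{-4}$. So with probability at least $1/2$, all counts lie in $[k,r_*]$. Condition on any such inputs. Every prediction in a ball then uses only labels from that ball.

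*The priors.* Let $\varepsilon:=(800e^6m)^{-1/2}$ and
$$d\pi_\pm:=\frac{(1\pm\varepsilon\varphi)^2}{Z}\,d\pi,\qquad Z:=1+\varepsilon^2\|\varphi\|^2.$$
Since $\varepsilon^2\ell\|\varphi\|^2\le1$, we have $1\le Z\le2$, and (6) gives $\mathbb E_{\pi_\pm}\theta^2\lesssim1/k$. Under hypothesis $\pm$, draw $\theta_1,\dots,\theta_m$ iid from $\pi_\pm$, and give the labels in ball $j$ mean $\theta_j$.

*The errors are far apart.* Let $\bar f_j\in[-1,1]$ be the average of $f$ over ball $j$. Then
$$1-2L_n=\frac1m\sum_{j=1}^m\theta_j\bar f_j.$$
The summands are independent, with mean $\rho_\pm:=\mathbb E_{\pi_\pm}\psi$ and variance $O(1/k)$. Also
$$\rho_+-\rho_-=4\varepsilon\alpha/Z\ge2\varepsilon\alpha\gtrsim\ell^{1/4}/\sqrt{mk}.$$
For large $\ell$, Chebyshev's inequality places $1-2L_n$ within $\varepsilon\alpha/2$ of $\rho_\pm$ with probability at least $9/10$.

*The data are close.* Relative to its law under $\pi$, a sequence of $r_*$ labels has density
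$$g_\pm=\frac{1\pm2\varepsilon\,\mathbb E[\varphi\mid T_{r_*}]+\varepsilon^2\,\mathbb E[\varphi^2\mid T_{r_*}]}{Z}.$$
Hence
$$\mathbb E(\sqrt{g_+}-\sqrt{g_-})^2\le\mathbb E\frac{(g_+-g_-)^2}{g_++g_-}\le8e^6\varepsilon^2=\frac1{100m}.$$
Each ball reveals at most $r_*$ labels, and squared Hellinger distance is subadditive over products. The two laws of the data are therefore within total variation distance $1/10$.

*Conclusion.* Test the hypotheses by comparing $1-2\widehat L$ with $(\rho_++\rho_-)/2$. The two error probabilities sum to at least $9/10$. The test is correct whenever $1-2L_n$ is within $\varepsilon\alpha/2$ of its mean and $|\widehat L-L_n|<\varepsilon\alpha/4$. So the probabilities of $|\widehat L-L_n|\ge\varepsilon\alpha/4$ under the two hypotheses sum to at least $7/10$.

Averaging over the inputs and the two priors, some $P$ with marginal $\mu$ satisfies
$$\mathbb E(\widehat L-L_n)^2\gtrsim\varepsilon^2\alpha^2\gtrsim\frac{\sqrt\ell}{mk}\gtrsim\frac{\sqrt{\ln(n/k)}}n.\qquad∎$$
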